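# Logarithmic Regret from Sales Data for Every Tame Demand Law in Two-Location and Nested Inventory Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a multiperiod inventory system with perishable stock, i.i.d. demand and bounded orders. Stock can be transshipped between two locations or within a network with nested shipping costs. For two locations, Zhong, Yuan and He proved $O(\log T)$ regret when demand is fully observed, its law belongs to a known regular parametric family, and the optimal order is Lipschitz in the parameter. We replace these requirements by tameness: the distribution functions of pooled demand are definable in a fixed o-minimal structure with a countable language. We construct one algorithm that sees only sales and shipments and has regret at most $C(P)\log T$ for every tame law $P$, including laws with flat optima, gaps, atoms or unbounded densities. Its regret is also $O(\sqrt T\log^2T)$ uniformly over all laws. When demand is observed, the result extends to arbitrary shipping costs, provided the expected profit is definable. The logarithmic rate cannot be improved, tameness cannot simply be deleted, and the constant must depend on $P$. We make no claim of computational efficiency.

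**Keywords:** transshipment; censored demand; regret analysis; o-minimal structures

## 1. Introduction

A firm with several outlets can cover a shortage at one outlet with stock left over at another. Good orders then depend on the joint law of demand, which the firm must learn while it operates. Learning is harder when unmet demand leaves no record.

Zhong, Yuan and He [1] studied the two-location problem with fully observed demand. Their algorithm, DD2LI, orders optimally for the maximum likelihood estimate in a known family. They assume identifiability, nonsingular Fisher information and a profit that is Lipschitz in the parameter. Their main theorem gives $O(\log T)$ regret if, in addition, the optimal order is Lipschitz in the parameter (their Assumption 6). Without that assumption they obtain $O(\sqrt T)$. They leave censored demand and larger networks as open directions.

DD2LI does need such an assumption: Example 1 below gives a piecewise polynomial density on which its regret has order $T^{1/3}$. We show that this loss can be avoided, even with censored data and without knowing the family.

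Our results are as follows. First, consider i.i.d. demand, bounded orders and nested shipping costs, which include the two-location model. Theorem 1 gives one algorithm, using only sales and shipments, whose regret is $O(\log T)$ at every *tame* demand law and $O(\sqrt T\log^2T)$ uniformly over all laws. Roughly, a law is tame if the distribution functions of pooled demand have finite formulas, with arbitrary unknown real coefficients. Second, when demand is observed, Theorem 2 allows arbitrary shipping costs. It gives logarithmic regret both for definable expected profits and at each member of a smooth family satisfying the hypotheses of [1]. Third, Proposition 1 shows that no policy has regret $o(\log T)$ at all tame laws. It also shows that, without tameness, a one-parameter family can force regret $T^\gamma$ at a fixed law along a sequence of horizons, for any $\gamma<1/2$.

Two ideas drive the proof. The first is a structural alternative for tame laws. Each optimal pooled stock level either is a smooth function of finitely many statistics that are cheap to estimate, or has an interval of zero demand probability immediately below it. The second is an ordering rule that handles both cases without using any curvature of the profit. The logarithmic bounds hold for each fixed law, with a constant that depends on that law.

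Section 2 reviews related work. Sections 3 and 4 give the preliminaries and the formulation. Section 5 presents the algorithm and its analysis. Section 6 proves the lower bounds, and Section 7 concludes.

## 2. Literature Review

Two lines of work are relevant: transshipment models and data-driven inventory control.

### 2.1. Inventory Systems with Transshipment

Refs. [2,3] analyze transshipment with known demand laws. Ref. [4] uses nested shipping costs to write the cost of a network as a sum over pools of locations, and we adopt that representation. Ref. [5] is a recent study of the multilocation problem with a specified demand law. Learning from censored demand has been studied for warehouse–store systems [6] and for repositioning networks [7]. The closest work to ours is [1].

### 2.2. Data-Driven Inventory Management

Ref. [8] showed that sales provide stochastic gradients, which give square-root regret in general and logarithmic regret under a density lower bound. Refs. [9,10] prove matching logarithmic bounds for the newsvendor under curvature conditions of this kind. Ref. [11] compares parametric methods under smoothness and second-order optimality conditions. When the density may vanish at the optimum, Ref. [12] shows that every worst-case per-period rate between $t^{-1}$ and $t^{-1/2}$ occurs. Its hard instances change with the sample size, so it leaves room for a logarithmic bound at each fixed law. To our knowledge, such a bound has not been available for all tame laws, with or without censoring.

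We borrow several ideas. Rates with distribution-dependent constants are the subject of universal learning [13]. Testing a countable list of special hypotheses goes back to Hodges' superefficient estimator and to [14]. Generic smoothness of definable maps is a basic principle of tame optimization [15]. Our gradient estimates follow [16,17], with the martingale argument of [18]. Protecting a specialized policy by a worst-case policy is the theme of [19], although our safeguard works differently.

## 3. Preliminaries

### 3.1. Two-Location and Nested Inventory Systems

There are $n$ locations, with orders $y\in Y=[0,M]^n$ and demand vector $D$. For two locations with price $p$, unit cost $c$ and transshipment cost $\tau\in[0,p]$, the profit in [1] equals

$$\tau\min(D_1,y_1)+\tau\min(D_2,y_2)+(p-\tau)\min(D_1+D_2,y_1+y_2)-c(y_1+y_2).$$

More generally, group the locations into pools, any two of which are disjoint or nested. The pools include the single locations and the whole network. Shipping between two locations costs $\tau(S)$, where $S$ is the smallest pool containing both. Here $\tau$ vanishes on single locations, is nondecreasing under inclusion, and is at most $p$.

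It is optimal to serve demand in smaller pools first. For a pool with indicator vector $a_j$, the demand of the pool served by its own stock is then $\min(a_j\cdot D,a_j\cdot y)$. The firm can read this number from its sales and shipment records. Give the pool the weight $w_j=\tau(\text{parent pool})-\tau(\text{pool})$, with $p$ in place of the first term for the whole network, and discard zero weights.

Let $X_j$ be $a_j\cdot D$ clipped to $[0,M\|a_j\|_1]$. Up to a term independent of $y$, the profit is

$$q(y,D)=\sum_j w_j\min(X_j,a_j\cdot y)-c\cdot y,\qquad w_j>0,\tag{1}$$

where $c$ is now a vector of unit costs. By *sales data* we mean the numbers $\min(X_j,a_j\cdot y)$. They determine both the profit and the bounded supergradient

$$G(y,D)=\sum_jw_j\mathbf 1\{X_j\ge a_j\cdot y\}a_j-c.$$

### 3.2. Definable Functions

Fix an expansion of the ordered real field by countably many functions and constants, including the cost data and $M$. A set or function is *$E$-definable* if a first-order formula with parameters from $E\subseteq\mathbb R$ describes it. "Definable" means $\mathbb R$-definable. We require the structure to be *o-minimal*: every definable subset of $\mathbb R$ is a finite union of points and intervals. One example is the real field with the exponential function and the normal distribution function [20].

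Let $\operatorname{dcl}(E)$ be the set of values of $\emptyset$-definable functions at finite tuples from $E$. A tuple is *generic over $E$* if no coordinate lies in the closure dcl of $E$ and the other coordinates. We use the following standard facts [21].

- **(F1) Choice.** The set $\mathcal M=\operatorname{dcl}(E)$ is a field, and $\operatorname{dcl}(\mathcal M)=\mathcal M$. Every nonempty $\mathcal M$-definable set contains a point with coordinates in $\mathcal M$.
- **(F2) Monotonicity.** For an $E$-definable function on $\mathbb R$, finitely many points of $\operatorname{dcl}(E)$ divide the line into intervals on which the function is continuous and either constant or strictly monotone.
- **(F3) Cell decomposition.** Given finitely many $E$-definable sets and functions, there is a finite partition into $E$-definable $C^1$ cells that is compatible with the sets and on whose cells the functions are $C^1$. A cell is a graph, or a band between two graphs, over a cell in one fewer variable. The boundaries of a band may be infinite.
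- **(F4) Generic points.** Every finite tuple is an $E$-definable function of a subtuple that is generic over $E$. An $E$-definable set containing such a generic point contains a neighborhood of it. In particular, $E$-definable functions are $C^1$ near that point.

## 4. Problem Formulation

Stock perishes at the end of each period. Write $F_j(z)=\mathbb P(X_j<z)$ and

$$Q(y)=\mathbb E\,q(y,D),\qquad V=\max_YQ,\qquad \ell(y)=V-Q(y).$$

A policy chooses $y_t$ from past observations and independent randomization. Its regret under the demand law $P$ is

$$R_T(P)=\mathbb E\sum_{t=1}^T\ell(y_t).$$

If an unconstrained optimal order lies in $Y$, as assumed in [1], then $V$ is the unconstrained optimal profit.

**Assumption 1.** The demand vectors are i.i.d. over time with law $P$.

**Assumption 2.** The law $P$ is *tame*: every $F_j$ is definable.

Assumption 1 is in force throughout. The policy knows the structure of Section 3.2, but it knows neither the formulas for the $F_j$ nor their coefficients.

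With the exponential and normal distribution functions, Assumption 2 covers multivariate normal demand and independent exponential demands, the two scenarios of [1]. It also covers all integer-valued laws, all finitely supported laws, all piecewise polynomial densities on finitely many polytopes, and all finite mixtures of these laws. The number of components need not be known.

**Example 1.** Take two locations with $p=4$, $c=3$, $\tau=1$, $M=1$ and $D_1=D_2$. With probability $\theta\in[1/3,2/3]$, the common demand has a continuous, strictly increasing distribution function $\Lambda$ on $[0,1]$. Otherwise it has the symmetric triangular density on $[2,3]$.

Put $u=1/(4\theta)$ and $x=(y_1+y_2)/2$. Concavity and symmetry give $Q(y)\le Q(x,x)$, and $Q(x,x)$ has derivative $8\theta(u-\Lambda(x))$. Hence

$$\ell(y)\ge8\theta\int_{\Lambda^{-1}(u)}^x(\Lambda(z)-u)\,dz,\tag{2}$$

with equality when $y_1=y_2$.

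Now let $\Lambda(x)=\frac12+4(x-\frac12)^3$ and $\theta=\frac12$. This law is tame. The maximum likelihood estimate $\hat\theta_t$ is a clipped Bernoulli frequency. By (2), the loss of DD2LI has order $|\hat\theta_t-\theta|^{4/3}$, so its regret has order $T^{1/3}$.

## 5. Data-Driven Inventory Control Algorithm

The algorithm tries a countable list of possible descriptions of the optimum. We call them *templates*. A template consists of:

- integers $r\ge1$ and $d\ge0$, used to search for $d$ atoms;
- rational floors $z_j\ge0$ such that $Y_1=\{y\in Y:a_j\cdot y\ge z_j\text{ for all }j\}$ is nonempty;
- a finite feature vector $\varphi(D)$, with entries $\mathbf 1\{X_j<z\}$ for rational $z\le z_j$;
- a set $\Gamma$ of *gap pools*;
- a subspace $W$ that is spanned by 0–1 vectors and contains $a_j$ for all $j\notin\Gamma$, with orthogonal projection $\Pi$;
- a bounded Lipschitz map $\psi(\alpha,\eta)\in\mathbb R^n$, where $\alpha\in\mathbb R^d$ and $\eta$ has the dimension of $\varphi$.

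We allow only maps $\psi$ of the following form. Select some coordinates, clip them to a compact rational box, and apply a $\emptyset$-definable map that is $C^1$ near that box. Selecting no coordinates gives a constant map. There are countably many templates, and we fix an enumeration.

We also use the *gradient rule* $\zeta_{s+1}=\operatorname{proj}_Y(\zeta_s+s^{-1/2}G_s)$. For any uniformly bounded vectors $G_s$ and any $y\in Y$, expanding $|\zeta_{s+1}-y|^2$ as in [16] gives

$$\sum_{s\le t}G_s\cdot(y-\zeta_s)\le C\sqrt t,\qquad \sum_{s\le t}s^{-1/2}G_s\cdot(y-\zeta_s)\le C(1+\log t).\tag{3}$$

*Gradient ordering* means ordering $\zeta_s$ and taking $G_s$ to be the observed supergradient. By concavity, its regret is at most $C\sqrt t$.

**DDTI: Data-Driven Template Inventory Algorithm**

The algorithm restarts in epochs of lengths $H=2^{2^i}$, $i=1,2,\ldots$. Within an epoch, put $L=3\log H$. Steps 0–3 define an *inner policy*, which counts only its own periods. Step 4 says when those periods occur.

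**Step 0. (Benchmark.)** Use gradient ordering for $\lceil L^2\rceil$ periods. Let $\hat V$ be the average realized profit.

Then try the templates in order, each on fresh data.

**Step 1. (Atoms.)** Order $(M,\ldots,M)$ for $\lceil2r^2L\rceil$ periods. This reveals every $X_j$. Let $\alpha$ list the values with empirical frequency at least $2/r$, pool by pool and in increasing order. Abandon the template unless $\alpha$ has length $d$.

**Step 2. (Ordering.)** Start with $x_1\in\Pi Y_1$, $\hat\eta_1=0$, and caps $b_{j,1}=nM$ for $j\in\Gamma$. In period $s$ of this step, put

$$Y_s=\{y\in Y_1:a_j\cdot y\le b_{j,s}\text{ for }j\in\Gamma\},\qquad h_s=\Pi\psi(\alpha,\hat\eta_s).$$

Order the point $y_s\in Y_s$ of least norm with $\Pi y_s=x_s$. Record the profit $q_s$ and the vector

$$g_s=\sum_{j\notin\Gamma}w_j\mathbf 1\{X_{j,s}\ge a_j\cdot y_s\}a_j+\sum_{j\in\Gamma}w_j\mathbf 1\{X_{j,s}\ge z_j\}a_j-c.$$

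Let $\hat\eta_{s+1}$ be the average of the first $s$ feature vectors. For $j\in\Gamma$, set $b_{j,s+1}=X_{j,s}$ if $z_j\le X_{j,s}<a_j\cdot y_s$, and otherwise keep the cap. Abandon the template if $Y_{s+1}$ is empty. Otherwise set

$$x_{s+1}=\operatorname{proj}_{\Pi Y_{s+1}}\Big(x_s+\frac{\Pi g_s+h_s-x_s}{s}\Big).$$

**Step 3. (Test.)** After period $t$ of Step 2, abandon the template if

$$\sum_{s\le t}\big(\hat V-q_s+|x_s-h_s|^2\big)+\Big|\sum_{s\le t}(I-\Pi)g_s\Big|>B\kappa_t,\qquad \kappa_t=L+\sqrt{tL}+\frac t{\sqrt L}.\tag{4}$$

The constant $B$ depends only on the template and the cost data. It is fixed in the proof of Lemma 5.

**Step 4. (Safeguard.)** Divide the epoch into blocks of three periods. In block $s$, let $y_s$ be the next order of the inner policy, and put $\rho_s=s^{-1/2}$. Place the three orders

$$y_s,\qquad y_s'=y_s+\rho_s(\zeta_s-y_s),\qquad y_s''\text{ uniform on the segment }[y_s,y_s'].$$

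Only the first observation goes to the inner policy. The supergradient observed at $y_s'$ updates a separate sequence $\zeta_s$ by the gradient rule. Let $Z_s$ be the inner product of $\zeta_s-y_s$ with the supergradient observed at $y_s''$. If ever $\sum_{s\le t}Z_s>\sqrt t\,L^2$, switch to a fresh run of gradient ordering for the rest of the epoch.

Because $a_j\cdot y_s\ge z_j$ in Step 2, every quantity used by DDTI is determined by sales data.

### Performance Analysis

Constants $C$ depend only on the cost data (including the network and $M$) and on the template under discussion, if there is one. Constants $C(P)$ may also depend on $P$ and on the enumeration. "With high probability" means with probability at least $1-C/H$. The first two lemmas also apply to sequences stopped at a stopping time.

**Lemma 1.** *Let $(\xi_s)$ be adapted, with conditional means $\bar\xi_s$. Each of the following bounds holds for all $t$ simultaneously with probability at least $1-e^{-L}$.*

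*(a) If $\bar\xi_s=0$ and $|\xi_s|\le\sigma_s$ with $\sigma_s$ predictable, then $\sum_{s\le t}\xi_s\le\frac\lambda2\sum_{s\le t}\sigma_s^2+L/\lambda$, for a fixed $\lambda>0$.*

*(b) If $0\le\xi_s\le\sigma$, then $\sum_{s\le t}\bar\xi_s\le2\sum_{s\le t}\xi_s+2\sigma L$.*

**Proof.** Apply Ville's inequality to $\exp\sum(\lambda\xi_s-\lambda^2\sigma_s^2/2)$ and to $\exp\sum(\bar\xi_s/2-\xi_s)/\sigma$. The first is a supermartingale by Hoeffding's lemma. The second is one because $e^{-x}\le1-x/2$ on $[0,1]$. $\square$

By (a) and a union bound, a martingale with bounded increments is at most $C\sqrt{tL}$ in norm for all $t\le H$, with high probability.

The next lemma shows that a prediction of the optimum can take the place of curvature.

**Lemma 2.** *Let $x^\circ,x_s,h_s,g_s$ have norm at most $\sigma$. Suppose that $x^\circ$ is fixed, $x_s$ and $h_s$ are predictable, $g_s$ has conditional mean $\bar g_s$, and*

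$$|x_{s+1}-x^\circ|\le|x_s+(g_s+h_s-x_s)/s-x^\circ|.$$

*Then, with high probability, for all $t\le H$,*

$$\sum_{s\le t}\Big(\bar g_s\cdot(x^\circ-x_s)+\tfrac14|x_s-x^\circ|^2\Big)\le2\sum_{s\le t}|h_s-x^\circ|^2+C\sigma^2L.$$

**Proof.** Put $e_s=x_s-x^\circ$. Squaring the hypothesis and multiplying by $s/2$ gives

$$\frac s2|e_{s+1}|^2-\frac{s-1}2|e_s|^2\le-\frac12|e_s|^2+e_s\cdot g_s+e_s\cdot(h_s-x^\circ)+\frac{9\sigma^2}{2s}.$$

The left side has a nonnegative sum. On the right, $e_s\cdot(h_s-x^\circ)\le|e_s|^2/8+2|h_s-x^\circ|^2$. Lemma 1(a), with $\lambda=1/(16\sigma^2)$, bounds $\sum e_s\cdot(g_s-\bar g_s)$ by $\sum|e_s|^2/8+16\sigma^2L$. Summing and rearranging proves the claim. $\square$

We now turn to the information contained in censored data.

**Lemma 3.** *Let $\mathcal M=\operatorname{dcl}(\mathcal M)$, let $F:\mathbb R\to\mathbb R$ be definable, and let $u\in\mathbb R$. If $F(z)\in\mathcal M$ for every rational $z<u$, then $F$ agrees with an $\mathcal M$-definable function on some interval $(u-\varepsilon,u)$.*

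**Proof.** See Appendix A.1. $\square$

Given a template, a vector $\alpha\in\mathbb R^d$ and any law $P$, define

$$\eta=\mathbb E\varphi(D),\qquad h^*=\Pi\psi(\alpha,\eta),\qquad v=(I-\Pi)\Big(\sum_{j\in\Gamma}w_j(1-F_j(z_j))a_j-c\Big),$$

$$J(y)=\sum_{j\in\Gamma}w_j\,\mathbb E\big[(a_j\cdot y-X_j)^+\mathbf 1\{X_j\ge z_j\}\big].$$

Thus $J$ is the cost of ordering past the ends of the gaps. The *defect* of the template is

$$\delta(\alpha)=\min_{y\in Y_1}\big\{\ell(y)+|\Pi y-h^*|^2+J(y)+|v|\big\}.\tag{5}$$

The minimum exists by continuity. The template *fits* $P$ if the $X_j$ have $d$ atoms in total, each of mass at least $3/r$, and $\delta(\alpha)=0$ when $\alpha$ lists them in the order of Step 1.

**Lemma 4.** *Every tame law is fitted by some template.*

**Proof.** Fix an optimal order $y^*$ and put $u_j=a_j\cdot y^*$. By (F2), the $X_j$ have finitely many atoms. Let $\alpha$ list them, and set

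$$\mathcal M=\operatorname{dcl}\big(\alpha,\ \{F_j(z):z\in\mathbb Q,\ z<u_j,\text{ all }j\}\big),\qquad \Gamma=\{j:u_j\notin\mathcal M\}.$$

Let $W$ be spanned by the 0–1 vectors $a$ with $a\cdot y^*\in\mathcal M$. It contains $a_j$ for $j\notin\Gamma$. It also contains the $i$th unit vector whenever $y_i^*\in\{0,M\}$. The matrix $\Pi$ is rational, and $\Pi y^*\in\mathcal M^n$.

We claim that, for each $j\in\Gamma$, the function $F_j$ is constant on some interval $[u_j-\varepsilon,u_j]$.

Let $j\in\Gamma$. Then $u_j$ is neither zero nor an atom, so $F_j$ is continuous at $u_j$. Lemma 3 gives an $\mathcal M$-definable function $F_j^0$ that agrees with $F_j$ just to the left of $u_j$. Since $u_j\notin\mathcal M$, (F2) gives a rational open interval $I_j\ni u_j$ on which $F_j^0$ is continuous and either constant or strictly increasing. In particular, $F_j^0(u_j)=F_j(u_j)$.

Small moves from $y^*$ in $W^\perp$ stay in $Y$ and change only the pools in $\Gamma$. The first-order condition in these directions says that $y^*$ satisfies the system

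$$\Pi y=\Pi y^*,\qquad a_j\cdot y\in I_j\ \ (j\in\Gamma),\qquad (I-\Pi)\Big(\sum_{j\in\Gamma}w_j\big(1-F_j^0(a_j\cdot y)\big)a_j-c\Big)=0.\tag{6}$$

This system is $\mathcal M$-definable, so by (F1) it has a solution $y'\in\mathcal M^n$. Subtract the last equations for $y'$ and $y^*$, and take the inner product with $y'-y^*\in W^\perp$. This gives

$$\sum_{j\in\Gamma}w_j\big(F_j^0(a_j\cdot y')-F_j^0(u_j)\big)(a_j\cdot y'-u_j)=0.$$

Every term is nonnegative, so every term is zero. But $a_j\cdot y'\ne u_j$, because only the first of these numbers lies in $\mathcal M$. Hence $F_j^0$ is constant on $I_j$, which proves the claim.

Next, $\Pi y^*$ is a $\emptyset$-definable function of $\alpha$ and finitely many values $F_j(z)$ with rational $0<z<u_j$. Take the corresponding indicators as features. By (F4), $\Pi y^*$ is a $\emptyset$-definable function of a generic subtuple of $(\alpha,\eta)$, and this function is $C^1$ near that subtuple. This gives an allowed map $\psi$ with $\psi(\alpha,\eta)=\Pi y^*$.

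If $u_j=0$, take $z_j=0$. Otherwise take a rational $z_j\in(0,u_j)$ that is at least every feature threshold of pool $j$. For $j\in\Gamma$, take it so close to $u_j$ that $F_j(z_j)=F_j(u_j)$. Then $y^*\in Y_1$ and $J(y^*)=0$, and (6) gives $v=0$. So $\delta(\alpha)=0$. Finally, choose $r$ so that every atom has mass at least $3/r$. $\square$

It remains to show that the templates tried before a fitting one are inexpensive.

**Lemma 5.** *Suppose that some template fits $P$. Over $H$ periods of its own, the inner policy has total loss $\sum\ell(y_s)$ at most $C(P)L$ in expectation. This loss is at most $C(P)L^{3/2}$ with probability at least $1-C(P)/H$.*

**Proof.** We may assume that $H$ exceeds a threshold depending on $P$.

By (3), Step 0 has expected loss at most $CL$. By Lemma 1, with high probability its loss is at most $CL^{3/2}$ and $|\hat V-V|\le C/\sqrt L$.

Consider any template. Step 1 costs at most $CL$. The Dvoretzky–Kiefer–Wolfowitz inequality [22] states that $N$ samples give $\mathbb P(\sup|\hat F-F|>\varepsilon)\le2e^{-2N\varepsilon^2}$. So, with high probability, all point masses are estimated within $1/r$. Every entry of $\alpha$ then has mass at least $1/r$. Hence $\alpha$ lies in a finite set that does not depend on $H$. For a fitting template, $\alpha$ is the list of all atoms.

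Condition on $\alpha$ and consider Step 2. With high probability, the following bounds hold throughout the run:

$$\sum_{s\le t}|h_s-h^*|^2\le CL,\qquad \sum_{s\le t}J(y_s)\le CL,\tag{7}$$

$$\Big|\sum_{s\le t}\big(\hat V-q_s-\ell(y_s)\big)\Big|\le C\kappa_t,\qquad \Big|\sum_{s\le t}(I-\Pi)g_s-tv\Big|\le C\kappa_t.\tag{8}$$

For the first bound in (7), apply Lemma 2 to the running mean $\hat\eta_s$. The target and the prediction are both $\eta$, and the gradient is the centered feature vector. This gives $\sum|\hat\eta_s-\eta|^2\le CL$, and $\psi$ is Lipschitz.

For the second bound, the cap update gives

$$(a_j\cdot y_s-X_{j,s})^+\mathbf 1\{X_{j,s}\ge z_j\}\le b_{j,s}-b_{j,s+1}.$$

The right side sums to at most $nM$, so Lemma 1(b) applies.

The bounds in (8) follow from the accuracy of $\hat V$ and Lemma 1(a). Indeed, $q_s$ has conditional mean $Q(y_s)$, and $(I-\Pi)g_s$ has conditional mean $v$.

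*Case 1: $\delta(\alpha)=0$.* Let $y^\circ$ attain the minimum in (5). Then $y^\circ$ is optimal, $\Pi y^\circ=h^*$, $v=0$ and $J(y^\circ)=0$. The last equality gives $\mathbb P(z_j\le X_j<a_j\cdot y^\circ)=0$ for $j\in\Gamma$. Hence, almost surely, $y^\circ\in Y_s$ for all $s$.

For $u\ge z$ we have the identity

$$\min(X,u)+(u-X)^+\mathbf 1\{X\ge z\}=X\mathbf 1\{X<z\}+u\mathbf 1\{X\ge z\}.$$

It shows that $Q+J$ is concave on $Y_1$, with supergradient $\bar g_s$ at $y_s$. Since $v=0$, this supergradient lies in $W$. Therefore

$$\ell(y_s)\le\Pi\bar g_s\cdot(h^*-x_s)+J(y_s).$$

Projection onto the convex set $\Pi Y_{s+1}\ni h^*$ does not increase the distance to $h^*$. Lemma 2 and (7) therefore give, with high probability,

$$\sum_{s\le t}\Big(\ell(y_s)+\tfrac14|x_s-h^*|^2\Big)\le CL.\tag{9}$$

By (7)–(9), the left side of (4) is at most $C\kappa_t$, with a constant independent of $P$, $\alpha$ and $B$. We take $B$ to be this constant. The template is then never abandoned, and it costs at most $CL$.

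*Case 2: $\delta(\alpha)>0$.* Suppose that the test is passed after period $t$. Then (4), (7) and (8) give

$$t\,\delta(\alpha)\le\sum_{s\le t}\big(\ell(y_s)+|x_s-h^*|^2+J(y_s)+|v|\big)\le C\Big(L+\sqrt{tL}+\frac t{\sqrt L}\Big).$$

Only finitely many $\alpha$ are possible, so the positive defects are bounded away from zero. For large $H$ we have $C/\sqrt L\le\delta(\alpha)/2$, and hence $t\le C(P)L$. The run therefore lasts at most $C(P)L$ periods and costs at most $C(P)L$.

Take a union bound over the finitely many templates up to the first one that fits $P$. With probability at least $1-C(P)/H$, each costs at most $C(P)L$, and the inner policy never moves past the fitting one. The exceptional event adds at most $C(P)$ to the expected loss. $\square$

We can now prove the main result.

**Theorem 1.** *Consider the profit (1) with i.i.d. demand and orders in $Y$. DDTI uses only sales data and satisfies, for all $T\ge2$:*

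*(a) $R_T(P)\le C(P)\log T$ for every tame law $P$;*

*(b) $R_T(P)\le C\sqrt T\log^2T$ for every law $P$, with $C$ independent of $P$.*

**Proof.** Fix an epoch and an optimal order $y^*$. Index the blocks as in Step 4. Let $\bar G(y)=\mathbb E\,G(y,D)$, and put

$$\Delta_s=Q(y_s')-Q(y_s),\qquad \varepsilon_s=\bar G(y_s')\cdot(y^*-\zeta_s).$$

Concavity gives

$$Q(y_s)+\rho_s\ell(y_s)\le Q\big(y_s+\rho_s(y^*-y_s)\big)\le Q(y_s')+\rho_s\varepsilon_s.$$

Since also $Q(y_s')\le V$, we obtain

$$\rho_s\big(\ell(y_s)-\varepsilon_s\big)\le\Delta_s\le\ell(y_s).\tag{10}$$

Integrating the supergradient along $[y_s,y_s']$ shows that $Z_s$ has conditional mean $\Delta_s/\rho_s$. By (3) and Lemma 1(a), with high probability, at every block $t$ up to the switch,

$$\sum_{s\le t}\varepsilon_s\le C\sqrt{tL},\qquad \sum_{s\le t}\rho_s\varepsilon_s\le CL,\qquad \Big|\sum_{s\le t}\Big(Z_s-\frac{\Delta_s}{\rho_s}\Big)\Big|\le C\sqrt{tL}.$$

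These constants depend only on the cost data. Write $A_t=\sum_{s\le t}\ell(y_s)$. On this event, (10) yields

$$A_t-C\sqrt{tL}\le\sum_{s\le t}Z_s\le\sqrt t\,A_t+C\sqrt{tL}.\tag{11}$$

Moreover, $\ell(y_s')\le\ell(y_s)+\rho_s\varepsilon_s$ by (10), and $\ell(y_s'')\le\ell(y_s)+\ell(y_s')$ by convexity of $\ell$. The first $t$ blocks therefore cost at most $4A_t+CL$. An incomplete block adds at most a constant.

For any law, the switching rule gives $\sum_{s\le t}Z_s\le\sqrt t\,L^2+C$ up to and including the switch. By (11), $A_t\le C\sqrt t\,L^2$. After a switch, gradient ordering has square-root regret. Thus the first $N$ periods of the epoch have regret at most $C\sqrt N\,L^2$.

For a tame law, Lemmas 4 and 5 apply. By the upper bound in (11), for large $H$ a switch has probability at most $C(P)/H$. The expected loss in the epoch is therefore at most $C(P)L$. Enlarging $C(P)$ covers the finitely many smaller epochs.

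Finally, $L$ doubles from one epoch to the next, and every epoch begun by time $T$ has $L\le C\log T$. Summing over the epochs proves both claims. $\square$

When demand is observed, the nested form of the costs is unnecessary.

**Theorem 2.** *Suppose that demand is i.i.d. and observed. Let $q(y,D)$ be any known bounded profit that is concave on $Y$ and has a bounded measurable supergradient $G(y,D)$. Fix countably many parametric families, each with the following properties:*

- *the density is continuously differentiable in $L^1$ on an open set containing the parameter set;*
- *the Fisher information is nonsingular;*
- *an optimal order $y^*(\theta)$ is Lipschitz on the parameter set.*

*Then one policy satisfies the bound of Theorem 1(b) for every law. It also satisfies the bound of Theorem 1(a) for every member of these families and for every law whose expected profit $Q$ is definable.*

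**Proof.** Use templates with $\Gamma=\emptyset$, $W=\mathbb R^n$ and $Y_1=Y$. Omit Step 1, allow bounded features $\varphi(D)$, and take $g_s=G(y_s,D_s)$. Then $J=0$ and $v=0$, so a template fits $P$ exactly when $\psi(\mathbb E\varphi)$ is optimal. The proofs of Lemma 5 and Theorem 1 apply to any countable list of such templates with bounded Lipschitz maps $\psi$. It remains to supply the list.

If $Q$ is definable, Appendix A.2 shows that some optimal order has coordinates in $\operatorname{dcl}\{Q(z):z\in Y\cap\mathbb Q^n\}$. As in Lemma 4, (F4) then gives a fitting template with finitely many features $q(z,D)$ and an allowed map $\psi$. There are countably many of these templates.

For a parametric family, fix $\theta_0$. Nonsingular information makes the partial derivatives of the density linearly independent in $L^1$. Hence there is a bounded feature vector $\varphi$ for which $\theta\mapsto\mathbb E_\theta\varphi$ has an invertible derivative at $\theta_0$. By the inverse function theorem, $y^*(\theta)$ is a Lipschitz function of $\mathbb E_\theta\varphi$ for parameters near $\theta_0$. Extend this function to a bounded Lipschitz map $\psi$. Countably many such neighborhoods cover each family, and we add their templates to the list. $\square$

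Theorem 2 applies to nonnegative demand on any network with linear shipping costs, since the value of the transportation program is concave and Lipschitz in the supplies. It contains the logarithmic bound of [1] at each parameter of a smooth family. For the two-location model with tame demand, Theorem 1 removes Assumptions 2, 3, 5 and 6 of [1], the knowledge of the family, and the observation of lost sales.

## 6. Lower Bounds in Two Scenarios

We test the limits of Theorem 1 on two versions of Example 1.

**Proposition 1.** *The following statements hold even for policies that know the family and observe demand.*

*(a) There is a one-parameter family of tame laws such that every policy has $\limsup_TR_T(P)/\log T>0$ at some member $P$.*

*(b) For each $\gamma\in(0,1/2)$, there is a one-parameter family such that every policy has $\limsup_TR_T(P)/T^\gamma>0$ at some member $P$. This family satisfies Assumptions 1–5 of [1], and $D_1$, $D_2$ and $D_1+D_2$ have continuous densities.*

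**Proof.** Treat (a) as the case $\gamma=0$, and put $\lambda=2^{-1/(1-2\gamma)}$. For independent fair bits $\omega_k$, let $\nu$ be the law of

$$u(\omega)=\frac12+\frac{1-\lambda}4\sum_{k\ge1}\omega_k\lambda^{k-1}\in\Big[\frac12,\frac34\Big].$$

In Example 1, index the family by $u=1/(4\theta)$ and take

$$\Lambda^{-1}(z)=\frac12\nu([0,z])+\frac12\int_0^z\beta,$$

where $\beta$ is a probability density on $[0,1]$.

For $\gamma=0$, take $\beta=1$. Then $\nu$ is uniform and $\Lambda$ is piecewise linear, so the laws are tame.

For $\gamma>0$, take $\beta$ proportional to $\operatorname{dist}(\cdot,S)^{-\gamma}$, where $S=\operatorname{supp}\nu\cup\{0,1\}$. It is integrable because $2\lambda^{1-\gamma}<1$. The function $\Lambda^{-1}$ has derivative $\beta/2$ off $S$ and infinite derivative on $S$. Hence $\Lambda'$ is proportional to $\operatorname{dist}(\Lambda(\cdot),S)^\gamma$ and is continuous. The likelihood is Bernoulli and $Q$ is affine in $\theta$, so Assumptions 1–5 of [1] hold.

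Below, $c_1,c_2$ are positive constants depending only on $\gamma$. Let $u<u'$ differ only in bit $k$. Then $u'-u\le\lambda^{k-1}$ and $\nu([u,u'])=2^{-k}$. An interval of length $\lambda^{k+4}/4$ meets at most three construction intervals of level $k+4$, so its mass is at most $3\cdot2^{-k-4}$. Thus at least half of the mass of $[u,u']$ lies at distance at least $\lambda^{k+4}/4$ from both endpoints. By (2), every order satisfies

$$\ell_u(y)+\ell_{u'}(y)\ge2\int_u^{u'}\min(z-u,u'-z)\,d\Lambda^{-1}(z)\ge c_1\lambda^k2^{-k}=c_1\lambda^{(2-2\gamma)k}.$$

The divergence between the two demand laws is $O(\lambda^{2k})$. Put $T_k=\lfloor\varepsilon\lambda^{-2k}\rfloor$ with $\varepsilon$ small. By Pinsker's inequality, the laws of $T_k$ observations are within total variation $1/2$. So in each period up to $T_k$, the two expected losses sum to at least $c_1\lambda^{(2-2\gamma)k}/2$.

For large $k$, it follows that $R_{T_k}-R_{T_{k-1}}\ge c_2T_k^\gamma$ at one of $u,u'$. Flipping bit $k$ preserves the law of $\omega$, so this inequality holds with $\nu$-probability at least $1/2$. Apply the reverse Fatou lemma to the averages of its indicators. For some fixed $u$, the inequality holds on a set of indices $k$ with upper density at least $1/2$. This proves (b). It also proves (a), because $\log T_k$ has order $k$. $\square$

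The constant in Theorem 1(a) cannot be uniform. In Example 1, replace the low regime by zero demand and take $\theta=\frac14\pm\varepsilon/\sqrt T$. These two laws are tame, and for small $\varepsilon$ their $T$-fold products are within total variation $1/2$. Their losses sum to at least $8\varepsilon/\sqrt T$ at every order. So the worst-case regret is at least of order $\sqrt T$, as is known for the newsvendor [12]. Theorem 1(b) is therefore optimal up to its logarithmic factor.

## 7. Conclusions

For i.i.d. tame demand, bounded orders and nested transshipment costs, logarithmic regret requires no known parametric family, no curvature at the optimum and no record of lost sales. The same policy remains within a logarithmic factor of the best worst-case rate on all laws.

Three questions remain. First, DDTI enumerates templates, and we give no useful bound on its running time or on $C(P)$. Second, our result for arbitrary shipping costs needs observed demand, and we do not know whether sales suffice there. Third, we do not know how far the factor $\log^2T$ in Theorem 1(b) can be reduced while part (a) is retained.

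## Appendix A

### Appendix A.1. Proof of Lemma 3

By (F4), write $F(z)=f(\theta,z)$, where $f$ is $\mathcal M$-definable and $\theta\in\mathbb R^k$ is generic over $\mathcal M$. The case $k=0$ is immediate. Otherwise consider the $\mathcal M$-definable set

$$N=\{(\theta',z):f(\cdot,z)\text{ is constant near }\theta'\}.$$

For rational $z<u$, the set $\{\theta':f(\theta',z)=F(z)\}$ is $\mathcal M$-definable and contains $\theta$. By (F4), $(\theta,z)\in N$.

Take a cell decomposition over $\mathcal M$ that is compatible with $N$. For small $\varepsilon$, the segment $\{\theta\}\times[u-\varepsilon,u)$ lies in a single band

$$\{(\theta',z):\theta'\in U,\ \beta_1(\theta')<z<\beta_2(\theta')\}.$$

The base $U$ is open by (F4). The band meets $N$, so it is contained in $N$. Also, $\beta_1(\theta)<u-\varepsilon$ and $u\le\beta_2(\theta)$.

There are rational points $\theta'$, arbitrarily near $\theta$, such that $\beta_2\ge u$ on the segment $[\theta,\theta']$. This is clear if $\beta_2=\infty$. If $\nabla\beta_2(\theta)\ne0$, choose $\theta'-\theta$ in a narrow open cone around that gradient. If $\nabla\beta_2(\theta)=0$, then (F4) makes the gradient vanish near $\theta$, so $\beta_2$ is locally constant.

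Take such a $\theta'$ close enough that the segment lies in $U$ and $\beta_1<u-\varepsilon$ on it. For each $z\in(u-\varepsilon,u)$, we have $[\theta,\theta']\times\{z\}\subseteq N$. Hence $f(\theta',z)=F(z)$. Since $\theta'$ is rational, $f(\theta',\cdot)$ is $\mathcal M$-definable. $\square$

### Appendix A.2. The Definability Claim in Theorem 2

Let $\mathcal M=\operatorname{dcl}\{Q(z):z\in Y\cap\mathbb Q^n\}$. Write $Q=f(\theta,\cdot)$, where $f$ is $\mathcal M$-definable and $\theta$ is generic over $\mathcal M$. Define $N$ as above, now with $z\in Y$. The fiber of $N$ over $\theta$ contains every rational point of $Y$.

Let the integer $K$ be a Lipschitz constant of $Q$. By (F4), there is a ball $U$ around $\theta$ such that, for every $\theta'\in U$, the function $f(\theta',\cdot)$ is $K$-Lipschitz and the fiber of $N$ over $\theta'$ is dense in $Y$. These two properties make $f$ continuous on $U\times Y$.

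Choose a rational $\theta'\in U$. A definable set with empty interior has measure zero, by (F3). Fubini's theorem therefore shows that, for almost every $z\in Y$, the segment $[\theta,\theta']\times\{z\}$ lies in $N$ outside a null set. By o-minimality, that null set is finite. On this segment, $f(\cdot,z)$ is continuous and is locally constant outside a finite set, so it is constant.

By continuity, $Q=f(\theta',\cdot)$ on all of $Y$. Thus $Q$ is $\mathcal M$-definable, and (F1) gives a maximizer in $\mathcal M^n$. $\square$

## References

1. Zhong, Z.; Yuan, M.; He, Z. Data-driven algorithms for two-location inventory systems. *Systems* **2024**, *12*, 153.
2. Rudi, N.; Kapur, S.; Pyke, D.F. A two-location inventory model with transshipment and local decision making. *Manag. Sci.* **2001**, *47*, 1668–1680.
3. Dong, L.; Rudi, N. Who benefits from transshipment? Exogenous vs. endogenous wholesale prices. *Manag. Sci.* **2004**, *50*, 645–657.
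4. Govindarajan, A.; Sinha, A.; Uichanco, J. Distribution-free inventory risk pooling in a multilocation newsvendor. *Manag. Sci.* **2021**, *67*, 2272–2291.
5. Fafe, S.; Goyal, V. Multi-location newsvendor: An interpretable inventory policy. *arXiv* **2026**, arXiv:2611.28596.
6. Bekci, R.Y.; Gümüş, M.; Miao, S. Inventory control and learning for one-warehouse multistore system with censored demand. *Oper. Res.* **2023**, *71*, 2092–2110.
7. Jiang, H.; Sun, C.; Shen, Z.-J.M. Spatial supply repositioning with censored demand data. *arXiv* **2025**, arXiv:2501.19208.
8. Huh, W.T.; Rusmevichientong, P. A nonparametric asymptotic analysis of inventory planning with censored demand. *Math. Oper. Res.* **2009**, *34*, 103–123.
9. Besbes, O.; Muharremoglu, A. On implications of demand censoring in the newsvendor problem. *Manag. Sci.* **2013**, *59*, 1407–1424.
10. Lyu, J.; Yuan, S.; Zhou, B.; Zhou, Y. Closing the gaps: Optimality of sample average approximation for data-driven newsvendor problems. *arXiv* **2024**, arXiv:2407.04900.
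11. Elmachtoub, A.N.; Lam, H.; Zhang, H.; Zhao, Y. Estimate-then-optimize versus integrated-estimation-optimization versus sample average approximation: A stochastic dominance perspective. *arXiv* **2023**, arXiv:2304.06833.
12. Chen, Z.; Ma, W. Survey of data-driven newsvendor: Unified analysis and spectrum of achievable regrets. *arXiv* **2024**, arXiv:2409.03505.
13. Bousquet, O.; Hanneke, S.; Moran, S.; van Handel, R.; Yehudayoff, A. A theory of universal learning. In *Proceedings of STOC*, 2021.
14. Cover, T.M. On determining the irrationality of the mean of a random variable. *Ann. Stat.* **1973**, *1*, 862–871.
15. Ioffe, A.D. An invitation to tame optimization. *SIAM J. Optim.* **2009**, *19*, 1894–1917.
16. Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of ICML*, 2003.
17. Hazan, E.; Agarwal, A.; Kale, S. Logarithmic regret algorithms for online convex optimization. *Mach. Learn.* **2007**, *69*, 169–192.
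18. Kakade, S.M.; Tewari, A. On the generalization ability of online strongly convex programming algorithms. In *Advances in Neural Information Processing Systems*, 2008.
19. Sani, A.; Neu, G.; Lazaric, A. Exploiting easy data in online optimization. In *Advances in Neural Information Processing Systems*, 2014.
20. Speissegger, P. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* **1999**, *508*, 189–211.
21. van den Dries, L. *Tame Topology and O-minimal Structures*; Cambridge University Press: Cambridge, UK, 1998.
22. Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **1990**, *18*, 1269–1283.
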